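\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\qed}{\hfill$\Box$\bigskip}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Pro}{Proposition}

\title{\bf Functional quantization and relative entropy:\\ Zador's theorem in infinite dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G$ be any infinite-dimensional centered Gaussian vector in a separable Hilbert space, and let $X$ have a density of class $L\log^pL$, $p>1$, with respect to the law of $G$. We prove a high-resolution formula comparing the $L^2$-quantization errors of $X$ and $G$. If the two vectors have the same mean and covariance, the ratio of the codebook sizes they need for a given error tends to $e^{-\cH}$, where $\cH$ is the relative entropy. The Voronoi cells of optimal quantizers of $X$ are shown to have asymptotically equal probabilities and equal inertia, in the $\ell^1$ sense. For a Brownian motion with a $C^1$ drift $F$ of bounded derivative, compared with Brownian motion, the ratio of codebook sizes tends to $\exp(\frac12\int_0^1\E\,{\rm div}F(t,X_t)\,dt)$.
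\end{abstract}

\bigskip
\noindent{\em MSC: 60G15, 60E99, 94A29, 41A46.}

\section{Introduction}

A functional quantizer replaces a stochastic process by the nearest member of a finite list of deterministic paths. The basic question is how long the list must be to reach a prescribed mean square accuracy.

Let $(H,\langle\cdot,\cdot\rangle)$ be a separable Hilbert space and $X$ an $H$-valued random vector with $\E\|X\|^2<\infty$. A codebook, or quantizer, is a finite nonempty set $\alpha\subset H$. We write $|\alpha|$ for its cardinality, $d(x,\alpha)=\min_{a\in\alpha}\|x-a\|$, and $\{C_a(\alpha):a\in\alpha\}$ for a Voronoi partition. The $n$th quantization error and its inverse are
\begin{equation}
e_n(X):=\inf_{|\alpha|\le n}\big(\E\,d(X,\alpha)^2\big)^{1/2},\qquad N_X(\eps):=\min\{n\ge1:e_n(X)\le\eps\}.
\end{equation}
If $\P_X$ has infinite support, the infimum is attained by codebooks with exactly $n$ points, called optimal (see \cite{LP02}). As usual, $a\sim b$ means $a/b\to1$, and $[x]$ is the integer part of $x$.

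In finite dimension one theorem covers all absolutely continuous laws with a little more than two moments.

\begin{Thm}\label{zador}
{\rm(\cite{Z}, \cite{BW}; see \cite[Theorems 6.2 and 7.5]{GL})} Let $X$ have Lebesgue density $h$ on $\R^d$ and a finite moment of some order greater than $2$. Then
\[
N_X(\eps)\sim q(d)^d\Big(\int h^{d/(d+2)}\Big)^{(d+2)/2}\eps^{-d}\quad\mbox{as }\eps\to0,
\]
where $q(d)\in(0,\infty)$ depends only on $d$. The empirical measures of optimal codebooks converge weakly to the law with density proportional to $h^{d/(d+2)}$.
\end{Thm}

Thus the ratio $N_X/N_Y$ for two such vectors has an explicit limit, although $q(d)$ is in general unknown. The limit is the exponential of a difference of R\'enyi entropies of order $d/(d+2)$.

Now let $G$ be a centered Gaussian vector whose law $\mu$ has infinite-dimensional support. We assume throughout that this support is $H$; projecting codebooks onto it shows that this does not affect the errors considered below. Let $\lambda_1\ge\lambda_2\ge\dots>0$ be the eigenvalues of the covariance operator and $(u_j)$ a corresponding orthonormal basis.

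\begin{Thm}\label{lp}
{\rm(\cite{LP04})} If $\lambda_j\sim\varphi(j)$, with $\varphi$ decreasing and regularly varying at infinity of index $-b<-1$, then
\[
e_n(G)^2\sim\Big(\frac b2\Big)^{b-1}\frac b{b-1}\,\varphi(\log n)\log n\quad\mbox{as }n\to\infty.
\]
\end{Thm}

Luschgy and Pag\`es \cite{LP05} applied this formula to Riemann-Liouville processes, and pointed out that Theorem \ref{zador} had no infinite-dimensional counterpart. Work on non-Gaussian processes has given the order of $e_n(X)$ (see \cite{LP06}, \cite{HY}) and, for a class of diffusions, its leading constant (see \cite{D}). Such results determine at best $\log N_X(\eps)$ up to a factor $1+o(1)$. At that precision the drift of a diffusion, for example, is invisible.

We prove a counterpart of Theorem \ref{zador} which determines the ratio $N_X/N_G$ itself. {\em No condition is imposed on the eigenvalues.} The assumption on $X$ is
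\begin{equation}\label{A}
\P_X=f\mu,\qquad\int f\log^p(e+f)\,d\mu<\infty\quad\mbox{for some }p>1.
\end{equation}
It plays the part of the moment condition in Theorem \ref{zador}. It implies that $\E\|X\|^2$ and the relative entropy $\cH:=\int f\log f\,d\mu$ are finite. For $0<\theta<\lambda_1$ set $v_j:=(1-\theta/\lambda_j)^+$ and
\begin{equation}
D(\theta):=\sum_j\min(\lambda_j,\theta),\quad R(\theta):=\frac12\sum_j\log^+\frac{\lambda_j}\theta,\quad V(\theta):=\sum_jv_j,\quad M(\theta):=V(\theta)^{1/2}e^{R(\theta)}.
\end{equation}
The first two functions parametrize Shannon's rate-distortion curve of $G$. As $\theta\to0$ we have $D\to0$ and $V\to\infty$. The function $M$ decreases continuously from $\infty$ to $0$, and we define $\theta_n$ by $M(\theta_n)=n$. Finally put $Z_j:=\langle X,u_j\rangle/\lambda_j^{1/2}$ and
\begin{equation}
\Delta(\theta):=\sum_j\min(1,\lambda_j/\theta)\,(\E Z_j^2-1).
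\end{equation}

\begin{Thm}\label{main}
Assume (\ref{A}).

\noindent{\rm(a)} For every $s>0$,
\[
e_{[sn]}(X)^2=e_n(G)^2+2\theta_n\Big(\frac12\Delta(\theta_n)-\cH-\log s+o(1)\Big)\quad\mbox{as }n\to\infty.
\]
{\rm(b)} If $\Delta(\theta)$ has a limit $\Delta\in[-\infty,\infty]$ as $\theta\to0$, then
\[
\lim_{\eps\to0}\frac{N_X(\eps)}{N_G(\eps)}=\exp\Big(\frac\Delta2-\cH\Big).
\]
In particular, the limit is $e^{-\cH}$ if $X$ has the same mean and covariance as $G$.

\noindent{\rm(c)} There is an absolute constant $C$ such that, for all sufficiently small $\eps$, we have $M(\theta)/C\le N_G(\eps)\le CM(\theta)$, where $D(\theta)=\eps^2$.
\end{Thm}

By Abel summation, $\Delta=\sum_j(\E Z_j^2-1)$ whenever this series converges. In finite dimension $\Delta/2-\cH$ would be the difference of the differential entropies of $X$ and $G$. So Shannon's entropy takes the place of R\'enyi's. We do not evaluate the bounded factor left open in (c); like $q(d)$, it cancels in the ratio.

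In the situation of Theorem \ref{lp}, the number of eigenvalues above $\theta$ is asymptotic to $2R(\theta)/b$, and $V\le2R$. Hence
\begin{equation}\label{theta}
\theta_n\sim(b/2)^b\varphi(\log n).
\end{equation}
This is, asymptotically, the squared $n$th entropy number of the Strassen ball of $G$ (see \cite[Theorem 2]{LP05}). The metric entropy of that ball therefore gives the scale on which the density $f$ affects the squared error.

The second result describes the quantizers themselves.

\begin{Thm}\label{cells}
Assume (\ref{A}). Let $|\alpha_n|=n$ and $\E\,d(X,\alpha_n)^2\le e_n(X)^2+o(\theta_n)$; for instance, let $\alpha_n$ be optimal. Then, as $n\to\infty$,
\[
\sum_{a\in\alpha_n}\Big|\P(X\in C_a(\alpha_n))-\frac1n\Big|\to0,\qquad
\sum_{a\in\alpha_n}\Big|\frac{\E\big(\|X-a\|^2\,{\bf1}_{C_a(\alpha_n)}(X)\big)}{e_n(X)^2}-\frac1n\Big|\to0,
\]
and $\frac1n\sum_{a\in\alpha_n}\delta_a\to\P_X$ weakly on $H$.
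\end{Thm}

The last assertion is the analogue of the second half of Theorem \ref{zador}. The first two are an infinite-dimensional form, averaged over the cells, of the equipartition predicted by Gersho \cite{Ge}. For bounds of this kind in $\R^d$, up to constant factors, see \cite{GLP}.

The closest predecessor of Theorem \ref{main} is due to Binia, Zakai and Ziv \cite{BZZ}. They showed that Shannon's $\eps$-entropy of a process equals that of the Gaussian process with the same covariance, minus the relative entropy, up to $o(1)$ when the relative entropy is finite. That is a statement about mutual information, and it does not determine codebook sizes: by (c), already for $G$ the logarithm of the codebook size exceeds $R(\theta)$ by an unbounded amount.

Several of our tools are borrowed. The exponential tilting in Section 3 comes from rate-distortion theory (see \cite{B}, \cite{KV}), where logarithmic corrections such as $\frac12\log V$ are familiar (see \cite{ZYW}). Cutting a codebook into pieces and protecting them by a small extra codebook is part of the classical proof of Theorem \ref{zador} (see \cite{GL}). A penalized formulation was used for entropy-constrained quantization by Gray, Linder and Li \cite{GLL}. The classical proof also needs the similarities of a cube, which are not available here. We dilate only $k$ coordinates instead. This gives a concavity property which, as $k\to\infty$, turns a bounded error term into a constant.

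Section 2 applies the two theorems to Riemann-Liouville processes with drift. Section 3 contains the basic estimates, and Section 4 the proof of Theorem \ref{main}. Theorem \ref{cells} is proved in Section 5.

\section{Riemann-Liouville processes with drift}

Let $H=L^2([0,1],\R^d)$, let $W$ be a standard Brownian motion in $\R^d$, and let $\rho>0$. As reference we take the Riemann-Liouville process
\[
G_t=X^\rho_t:=\int_0^t(t-s)^{\rho-\frac12}\,dW_s.
\]
Let $F:[0,1]\times\R^d\to\R^d$ be continuous, with a continuous and bounded Jacobian $F'$ in the space variable. Picard iteration shows that
\begin{equation}\label{sve}
X_t=X^\rho_t+\int_0^t(t-s)^{\rho-\frac12}F(s,X_s)\,ds
\end{equation}
has a unique continuous solution. It is adapted, and $\sup|X|\le C(1+\sup|X^\rho|)$ for a deterministic $C$. The effect of the drift on quantization changes at the Brownian index.

\begin{Thm}\label{rl}
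For every $\rho>0$ the solution of (\ref{sve}) satisfies (\ref{A}), so that Theorem \ref{cells} applies to it. Moreover, as $\eps\to0$:

\noindent{\rm(a)} If $\rho>1/2$, then $N_X(\eps)\sim N_{X^\rho}(\eps)$.

\noindent{\rm(b)} If $\rho=1/2$, that is $dX_t=F(t,X_t)\,dt+dW_t$ and $X_0=0$, then
\[
N_X(\eps)\sim\exp\Big(\frac12\int_0^1\E\,{\rm div}F(t,X_t)\,dt\Big)\,N_W(\eps).
\]
{\rm(c)} If $\rho<1/2$ and $F(t,x)=cx$, then $N_X(\eps)/N_{X^\rho}(\eps)$ tends to $\infty$ for $c>0$ and to $0$ for $c<0$.
\end{Thm}

\pf Put $\nu=\rho+\frac12$ and $Sg(t)=\int_0^t(t-s)^{\nu-1}g(s)\,ds$. The covariance operator of $X^\rho$ is $SS^*$. Both $S$ and $S^*$ are injective, so $\mu$ has full support and the functions $w_j=\lambda_j^{-1/2}S^*u_j$ form an orthonormal basis of $H$. With $B_t=F(t,X_t)$ and $\xi_j=\int_0^1w_j\cdot dW$, the stochastic Fubini theorem gives
\[
\langle X^\rho,u_j\rangle=\lambda_j^{1/2}\xi_j,\qquad Z_j=\xi_j+\langle w_j,B\rangle.
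\]
In particular $W$ is a measurable function of $X^\rho$. The process $F(t,X^\rho_t)$ satisfies Novikov's condition on all sufficiently short intervals, so Girsanov's theorem applies (see \cite[Corollary 3.5.14]{KS}). It yields $\P_X=f\mu$ with
\[
\log f(X)=\int_0^1B\cdot dW+\frac12\|B\|^2.
\]
This variable has moments of all orders. Hence (\ref{A}) holds and $\cH=\frac12\E\|B\|^2$.

Put $\omega_j=\min(1,\lambda_j/\theta)$. By monotone convergence, $\sum_j\omega_j\E\langle w_j,B\rangle^2\to2\cH$ as $\theta\to0$. Therefore
\[
\frac12\Delta(\theta)-\cH=\sum_j\omega_j\,\E\big(\xi_j\langle w_j,B\rangle\big)+o(1).
\]
Let $A$ be multiplication by $F'(t,X_t)$. The operator $(AS)^l$ has a kernel supported in $\{s\le t\}$ and bounded by $C^l(t-s)^{l\nu-1}/\Gamma(l\nu)$. Since $\nu>1/2$, the Hilbert-Schmidt norms of these operators are summable, with a deterministic bound. Differentiating (\ref{sve}) shows that the derivative of $B$ in the Cameron-Martin direction $\int_0^\cdot w_j$ is $\sum_{l\ge1}(AS)^lw_j$. Gaussian integration by parts now gives
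\[
\E\big(\xi_j\langle w_j,B\rangle\big)=\sum_{l\ge1}\E\langle w_j,(AS)^lw_j\rangle.
\]
A product of two Hilbert-Schmidt operators with kernels $k_1,k_2$ supported in $\{s\le t\}$ is of trace class, and its trace is $\iint{\rm tr}\,(k_1(t,s)k_2(s,t))\,ds\,dt=0$. So $\sum_{l\ge2}(AS)^l$ has bounded trace norm and trace zero. Writing $\bar A$ for multiplication by $\E F'(t,X_t)$, we obtain
\begin{equation}\label{trace}
\frac12\Delta(\theta)-\cH=\sum_j\omega_j\langle w_j,\bar ASw_j\rangle+o(1).
\end{equation}
By Theorem \ref{main}(b), it remains to find the limit of this sum.

(a) The operator $S$ is a constant multiple of the square of the fractional integral of order $\nu/2>1/2$. Thus $\bar AS$ is again a product of the kind just described, and the limit is $0$.

(b) We may take for the $w_j$ the functions $\sqrt2\cos((i-\frac12)\pi t)$, $i\ge1$, multiplied by the coordinate vectors of $\R^d$. The $d$ terms with the same $i$ have the same weight, and they add up to this weight times
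\[
\int_0^1\E\,{\rm div}F(t,X_t)\,\frac{2\sin((2i-1)\pi t)}{(2i-1)\pi}\,dt.
\]
The series $\sum_i2\sin((2i-1)\pi t)/((2i-1)\pi)$ converges boundedly to $1/2$ on $(0,1)$. Abel summation gives the claim.

(c) The sum is $\frac c2\sum_j\omega_j\langle w_j,(S+S^*)w_j\rangle$. The operator $S+S^*$ has the positive definite Riesz kernel $|t-s|^{\nu-1}$. Its trace is infinite, because testing it on the normalized indicators of $K$ equal subintervals of $[0,1]$ gives a positive multiple of $K^{1-\nu}$. Monotone convergence completes the proof. \qed

\noindent{\bf Remark.} In case (b), Theorem \ref{main}(a) and (\ref{theta}) give
\[
e_n(X)^2=e_n(W)^2+\frac{d^2}{\pi^2(\log n)^2}\Big(\int_0^1\E\,{\rm div}F(t,X_t)\,dt+o(1)\Big).
\]
A divergence-free drift has asymptotically no effect on the size of the codebook. The real Ornstein-Uhlenbeck process $dX_t=-cX_t\,dt+dW_t$, $X_0=0$, needs asymptotically $e^{-c/2}$ times as many paths as $W$.

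\section{The centered distortion}

We now return to a general $G$, and drop $\theta$ from the notation where possible. The letters $C,c$ denote positive absolute constants unless a dependence is indicated. For $x\in H$ write $x_j=\langle x,u_j\rangle$ and $z_j=x_j/\lambda_j^{1/2}$, and let $J=\{j:\lambda_j>\theta\}$. Define
\begin{equation}
q(x):=\frac12\sum_j\frac{x_j^2}{\max(\lambda_j,\theta)},\qquad T_y(x):=\frac{\|x-y\|^2}{2\theta}-q(x),\qquad\Xi_\alpha:=\min_{a\in\alpha}T_a.
\end{equation}
Then
\begin{equation}\label{link}
\E\,d(X,\alpha)^2=D(\theta)+\theta\Delta(\theta)+2\theta\,\E\,\Xi_\alpha(X).
\end{equation}
The aim of this section is to show that $\Xi_\alpha$ is of order one for good codebooks of size comparable to $M$.

We shall use the standard estimate
\begin{equation}\label{bern}
\int\exp\Big(\xi\sum_j\omega_j(z_j^2-1)\Big)d\mu\le\exp\Big(2\xi^2\sum_j\omega_j\Big),\qquad0\le\omega_j\le1,\ |\xi|\le\frac14,
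\end{equation}
and the following local bounds. Here the $g_j$ are independent $N(0,1)$ variables.

\begin{Lem}\label{local}
Let $T=c_0+\sum_j(\frac12w_jg_j^2+c_jg_j)$, where $0\le w_j\le1$, only finitely many $w_j$ are nonzero, and $\sum c_j^2<\infty$. Let $\bar T$ be the mean of $T$ and $\sigma^2=\sum_j(\frac12w_j^2+c_j^2)>0$ its variance.

\noindent{\rm(a)} For every $t\in\R$, $\E(e^T{\bf1}_{T\le t})\le Ce^t/\sigma$.

\noindent{\rm(b)} If $\sigma\ge300$ and $|t-\bar T|\le\sigma^2/8$, then
$\E(e^T{\bf1}_{T\le t})\ge c\,\sigma^{-1}\exp(t-4(t-\bar T)^2/\sigma^2)$.
\end{Lem}

\pf Allow $w_j\le2$ for the moment. Up to a constant, $T$ is a sum of independent scaled noncentral $\chi^2$ variables and a normal variable, so it is infinitely divisible. Its fourth cumulant is $\kappa_4=\sum_j(3w_j^4+12w_j^2c_j^2)\le48\sigma^2$. Write $T-\bar T$ as a sum of $K$ i.i.d.\ centered variables $Y_i$. By the Cauchy-Schwarz inequality, $K\E|Y_1|^3\le\sigma(\kappa_4+3\sigma^4/K)^{1/2}$. The Berry-Esseen theorem and $K\to\infty$ give
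\begin{equation}\label{be}
\sup_t|\P(T\le t)-\P(\bar T+\sigma g_1\le t)|\le7/\sigma.
\end{equation}
So every unit interval has probability at most $15/\sigma$, and (a) follows by summing a geometric series.

For (b), let $\P_\xi$ have density proportional to $e^{-\xi T}$, where $|\xi|\le1/2$. Under $\P_\xi$ the variable $T$ has the same form, with coefficients $w_j/(1+\xi w_j)\le2$ and $c_j(1+\xi w_j)^{-3/2}$. Its variance $\sigma_\xi^2$ thus lies in $[\sigma^2/4,8\sigma^2]$. Its mean has derivative $-\sigma_\xi^2$ in $\xi$, so it equals $t$ for some $\xi$ with $|\xi|\le4|t-\bar T|/\sigma^2$. For this $\xi$, (\ref{be}) gives $\P_\xi(t-300<T\le t)\ge2/\sigma_\xi$. Since $\E e^{-\xi T}\ge e^{-\xi\bar T}$, we obtain
\[
\E(e^T{\bf1}_{T\le t})\ge e^{-\xi\bar T}\,e^{(1+\xi)t-450}\cdot2/\sigma_\xi,
\]
which proves (b). \qed

\begin{Pro}\label{lower}
If $V\ge1$, $s\ge e^{-V/8}$ and $|\alpha|\le sM$, then
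\[
\mu(\Xi_\alpha+\log s\le-t)\le Ce^{-2t/3}\quad\mbox{for all }t\ge0.
\]
\end{Pro}

\pf Fix $y\in H$. Completing squares shows that the measure $e^{-T_y}\mu$ has mass at most $e^{-R}$. Under its normalization $\mu_y$,
\[
x_j=y_j+\theta^{1/2}g_j\quad(j\in J),\qquad x_j=\lambda_jy_j/\theta+\lambda_j^{1/2}g_j\quad(j\notin J).
\]
So under $\mu_y$ the variable $T_y$ has the form of Lemma \ref{local}, with $w_j=v_j$. The contribution of coordinate $j$ has mean and variance
\[
\frac{v_j}2-\frac{y_j^2}{2\lambda_j}\ \mbox{ and }\ \frac{v_j^2}2+(1-v_j)\frac{y_j^2}{\lambda_j}\quad(j\in J),\qquad
\frac{y_j^2}{2\theta}-\frac{\lambda_jy_j^2}{\theta^2}\ \mbox{ and }\ \frac{\lambda_jy_j^2}{\theta^2}\quad(j\notin J).
\]
Let $\sigma_y^2$ be the total variance. Put $J_0=\{j:v_j>1/2\}$ and $\Omega_0=\{\sum_{J_0}z_j^2\le|J_0|+V/4\}$. Since $|J_0|\le2V$, Chebyshev's inequality gives $\mu(\Omega_0^c)\le64/V$. We claim that
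\begin{equation}\label{one}
\mu(\{T_y\le\tau\}\cap\Omega_0)\le Ce^\tau/M\quad\mbox{for }\tau\le V/8.
\end{equation}
If $\sigma_y^2\ge V/100$, this follows from Lemma \ref{local}(a). Otherwise $|J_0|\le8\sigma_y^2\le0.08V$. Let $T'$ be the contribution to $T_y$ of the coordinates outside $J_0$. By the formulas above, its $\mu_y$-mean is at least
\[
\tfrac12(V-|J_0|)-\sigma_y^2\ge0.45V,
\]
and its variance is at most $V/100$. On $\{T_y\le\tau\}\cap\Omega_0$ we have $T'\le T_y+\frac12\sum_{J_0}z_j^2\le0.29V$. This event therefore has $\mu_y$-probability at most $1/V$, and $\mu$-probability at most $e^{\tau-R}/V$. This proves (\ref{one}).

Take $\tau=-t-\log s\le V/8$ and sum over $y\in\alpha$. We get $\mu(\Xi_\alpha\le\tau)\le Ce^{-t}+64/V$. The crude bound $\mu(T_y\le\tau)\le e^{\tau-R}$ also gives $\mu(\Xi_\alpha\le\tau)\le V^{1/2}e^{-t}$. Finally $\min(64/V,V^{1/2}e^{-t})\le4e^{-2t/3}$. \qed

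The matching upper bound combines a random codebook, for typical points, with coverings of dilated Strassen balls, for the others.

\begin{Pro}\label{upper}
Let $0<\kappa<1$. There is a constant $C_\kappa$ such that, for every $s>0$ and all sufficiently small $\theta$, some codebook $\beta_s$ satisfies
\[
|\beta_s|\le sM,\qquad\int\exp\big(((\Xi_{\beta_s}+\log s)^+)^\kappa\big)\,d\mu\le C_\kappa.
\]
\end{Pro}

\pf Put $Q(x)=\sum_jv_jz_j^2$. Throughout, $\theta$ is small in terms of $s$ and $\kappa$.

{\sc Step 1.} Let $\beta'$ consist of $[sM/2]$ independent copies of $Y=\sum_j(\lambda_jv_j)^{1/2}g_ju_j$. For every $x$ we have $\E e^{-T_Y(x)}=e^{-R}$. Under the law tilted by $e^{-T_Y(x)}$, the $Y_j$ are independent with law $N(v_jx_j,\theta v_j)$. Hence $\P(T_Y(x)\le\tau)=e^{-R}\,\E(e^T{\bf1}_{T\le\tau})$, where
\[
T=\sum_j\Big(\frac12v_jg_j^2-(v_j(1-v_j))^{1/2}z_jg_j-\frac12v_jz_j^2\Big).
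\]
Here $\bar T=(V-Q(x))/2$ and $\sigma^2(x)=\sum_j(\frac12v_j^2+v_j(1-v_j)z_j^2)$. The $\mu$-mean of $\sigma^2(x)$ lies in $[V/2,V]$.

Let $\eta=1/200$ and $0\le t\le\eta V$. By (\ref{bern}), outside a set of $\mu$-measure at most $Ce^{-ct}$,
\[
|Q(x)-V|\le(\eta tV)^{1/2},\qquad V/4\le\sigma^2(x)\le2V.
\]
For such $x$ and $\tau=t-\log s$ we have $|\tau-\bar T|\le|\log s|+\frac32(\eta tV)^{1/2}$. Consequently $|\tau-\bar T|\le\sigma^2/8$ and $4(\tau-\bar T)^2/\sigma^2\le1+t/2$. Lemma \ref{local}(b) gives $\P(T_Y(x)\le\tau)\ge ce^{t/2}/(sM)$, whence $\P(\Xi_{\beta'}(x)>\tau)\le\exp(-ce^{t/2})$. Thus
\begin{equation}\label{rand}
\E\,\mu(\Xi_{\beta'}+\log s>t)\le Ce^{-ct},\qquad0\le t\le\eta V.
\end{equation}

{\sc Step 2.} For $l\ge1$ let $J_l=\{j:\lambda_j>9l^4\theta\}$ and $\delta_l=3l^2(2^l\theta)^{1/2}$. If $J_l\ne\emptyset$, consider the ellipsoid $\{\sum_{J_l}z_j^2\le2^l\}$ in the span of $\{u_j:j\in J_l\}$. It contains the ball of radius $\delta_l$. Comparing volumes, it has a $\delta_l$-net of cardinality at most
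\[
\prod_{j\in J_l}\frac{3(2^l\lambda_j)^{1/2}}{\delta_l}\le l^{-2}e^R.
\]
Let $\beta''$ be the union of these nets and $\{0\}$. Then $|\beta''|\le1+2e^R\le sM/2$.

Given $x$, take the least $l\ge1$ with $Q(x)\le2^{l-1}$. Since $v_j>1/2$ on $J_l$, the projection of $x$ belongs to the $l$th ellipsoid. For a nearest point $y$ of its net, or $y=0$ if $J_l=\emptyset$,
\[
T_y(x)\le\frac{\delta_l^2}{2\theta}+\frac12\sum_{j\in J\setminus J_l}\frac{\lambda_j}\theta v_jz_j^2\le9l^42^l.
\]
Therefore
\begin{equation}\label{net}
\Xi_{\beta''}\le C(2+Q)\log^4(2+Q).
\end{equation}

{\sc Step 3.} Let $\beta=\beta'\cup\beta''$ and $\kappa'=(1+\kappa)/2$. We show that
\[
\E\,\mu(\Xi_\beta+\log s>t)\le C\exp(-ct^{\kappa'})\quad\mbox{for all }t\ge0.
\]
For $t\le\eta V$ this follows from (\ref{rand}). For $t>\eta V$ with $t^{\kappa'}<4V$ it follows from (\ref{rand}) at the point $\eta V$. If $t^{\kappa'}\ge4V$, then by (\ref{net}) the event is contained in $\{Q>t^{\kappa'}\}$, which has measure at most $\exp(-t^{\kappa'}/8)$ by (\ref{bern}). Integrating the tail bound and choosing a suitable realization of $\beta'$ proves the proposition. \qed

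From now on we fix the exponent $p$ of (\ref{A}) and $\kappa\in(1/p,1)$, put $r=\kappa p>1$, and let $\beta_s$ be as in Proposition \ref{upper}. Set
\[
\cF_A:=\Big\{f\ge0:\int f\log^p(e+f)\,d\mu\le A\Big\},\qquad\cF:=\bigcup_{A>0}\cF_A.
\]
For any measurable $U$, distinguishing whether $|U|^\kappa\le2\log(e+f)$ or not gives
\begin{equation}\label{young}
\int|U|^rf\,d\mu\le2^pA+C_p\int\exp(|U|^\kappa)\,d\mu,\qquad f\in\cF_A.
\end{equation}
The two propositions therefore have the following consequences for $f\in\cF_A$, with constants that may also depend on $p$ and $\kappa$. First,
\begin{equation}\label{lb}
\int(\Xi_\alpha+\log s)^-f\,d\mu\le C_A\quad\mbox{if }V\ge1,\ s\ge e^{-V/8},\ |\alpha|\le sM.
\end{equation}
Next, for fixed $s,s'>0$ and all sufficiently small $\theta$,
\begin{equation}\label{ub}
\int(\Xi_{\beta_s}+\log s)^+f\,d\mu\le C_A,
\end{equation}
\begin{equation}\label{ui}
\int|\Xi_\gamma|^rf\,d\mu\le C_{A,s,s'}\quad\mbox{if }\gamma\supset\beta_s,\ |\gamma|\le s'M.
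\end{equation}
Finally, (\ref{link}) for $X=G$ shows that
\begin{equation}\label{small}
\int d(x,\beta_s)^2\,d\mu(x)\to0\quad\mbox{as }\theta\to0.
\end{equation}

\section{The high-resolution formula}

We replace the constraint on $|\alpha|$ by a penalty. For $f\in\cF$, not necessarily of integral one, put
\begin{equation}
\Phi_\theta(f):=\inf_\alpha\Big\{\int\Xi_\alpha f\,d\mu+\frac{|\alpha|}M\Big\}.
\end{equation}
By (\ref{lb}) and (\ref{ub}), for small $\theta$ this is bounded on each $\cF_A$. By the same bounds, every $\alpha$ which comes within $1$ of the infimum has $|\alpha|\le C'_AM$.

\begin{Pro}\label{pen}
For every $f\in\cF$,
\[
\Phi_\theta(f)=\Phi_\theta(1)\int f\,d\mu-\int f\log f\,d\mu+o(1)\quad\mbox{as }\theta\to0.
\]
\end{Pro}

To prove this, fix any sequence of values of $\theta$ tending to $0$ and any free ultrafilter on its index set. Let $\Phi(f)$ be the limit of $\Phi_\theta(f)$ along the ultrafilter. It suffices to show that every such $\Phi$ satisfies
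\begin{equation}\label{goal}
\Phi(f)=\Phi(1)\int f\,d\mu-\int f\log f\,d\mu.
\end{equation}

\begin{Lem}\label{soft}
{\rm(a)} If $f\in\cF$ and $\int f\,d\mu=1$, then $|\Phi(tf)+t\log t|\le C_ft$ for all $t>0$.

\noindent{\rm(b)} $\Phi$ is continuous on each $\cF_A$ for the norm of $L^1(\mu)$.

\noindent{\rm(c)} If $f_1,f_2\in\cF$ and $f_1f_2=0$, then $\Phi(f_1+f_2)=\Phi(f_1)+\Phi(f_2)$.
\end{Lem}

\pf (a) Let $f\in\cF_A$. The codebook $\beta_t$ gives $\Phi(tf)\le t(C_A-\log t)+t$. For arbitrary $\alpha$ apply (\ref{lb}) with $s=\max(t,|\alpha|/M)$. For small $\theta$ this gives
\[
t\int\Xi_\alpha f\,d\mu+\frac{|\alpha|}M\ge-C_At-t\log s+s-t\ge-C_At-t\log t.
\]

(b) Let $f_1,f_2\in\cF_A$ and $\delta>0$. Take an almost minimizing $\alpha$ for $\Phi_\theta(f_1)$, and use $\alpha\cup\beta_\delta$ as a competitor for $f_2$. H\"older's inequality and (\ref{ui}) give
\[
\Phi(f_2)\le\Phi(f_1)+\delta+C_{A,\delta}\|f_1-f_2\|_{L^1(\mu)}^{1-1/r}.
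\]
The same holds with $f_1$ and $f_2$ exchanged.

(c) Taking unions of codebooks gives $\Phi(f_1+f_2)\le\Phi(f_1)+\Phi(f_2)$. For the converse we may assume, by (b) and inner regularity, that $f_i$ vanishes outside a compact set $K_i$, where $K_1$ and $K_2$ are at distance $2\ell>0$. Let $\alpha$ be almost minimizing for $\Phi_\theta(f_1+f_2)$. The sets $\alpha^i=\{a\in\alpha:d(a,K_i)<\ell\}$, $i=1,2$, are disjoint. If $x\in K_i$ and $d(x,\beta_\delta)<\ell$, then
\[
\Xi_{\alpha^i\cup\beta_\delta}(x)=\Xi_{\alpha\cup\beta_\delta}(x).
\]
By (\ref{small}), the set $\{d(\cdot,\beta_\delta)\ge\ell\}$ has measure tending to $0$. By (\ref{ui}), its contribution to the integral of either side against $f_i$ tends to $0$. Using $\alpha^i\cup\beta_\delta$ as a competitor for $f_i$, we obtain $\Phi(f_1)+\Phi(f_2)\le\Phi(f_1+f_2)+2\delta$. Let $\delta\to0$. \qed

\noindent{\bf Proof of Proposition \ref{pen}.} {\sc Step 1: translations and dilations.} Fix $k\ge1$. Write $z=(z_1,\dots,z_k)$ and let $\phi_k$ be the standard normal density on $\R^k$. Consider measurable functions $h\ge0$ on $\R^k$ which are bounded by a multiple of $e^{-\eta|z|^2}$ for some $\eta>0$. Then $h/\phi_k$, viewed as a function on $H$, belongs to $\cF$. Put
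\[
\Psi_k(h):=\Phi(h/\phi_k)+\frac12\int|z|^2h(z)\,dz.
\]
Let $x'$ be the component of $x$ orthogonal to $u_1,\dots,u_k$, and let $\mu'$ be its law. For $\theta<\lambda_k$ we have $q(x)=\frac12|z|^2+q(x')$. Hence $\Psi_k(h)$ is the limit of
\begin{equation}\label{psi}
\inf_\alpha\Big\{\iint\Big(\frac{d(x,\alpha)^2}{2\theta}-q(x')\Big)h(z)\,dz\,d\mu'(x')+\frac{|\alpha|}M\Big\}.
\end{equation}
Translating codebooks shows that $\Psi_k$ is invariant under translations of $h$.

Next let $h_a(z)=a^{-k}h(z/a)$ for $a>0$. In (\ref{psi}) for $h_a$, dilate the first $k$ coordinates of $x$ and of the codewords by $a$. The result is (\ref{psi}) for $h$, with $d(x,\alpha)^2$ replaced by
\[
\min_{y\in\alpha}\Big(a^2\sum_{j\le k}(x_j-y_j)^2+\|x'-y'\|^2\Big).
\]
Concavity is preserved by minima, integrals and limits. Therefore
\begin{equation}\label{conc}
\Psi_k(h_a)\mbox{ is a concave function of }a^2.
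\end{equation}

Put $\psi_k(t)=\Psi_k(t{\bf1}_{[0,1]^k})$. By additivity and translation invariance, $\Psi_k(t{\bf1}_E)=\psi_k(t)\,{\rm vol}(E)$ for finite unions $E$ of dyadic cubes. By Lemma \ref{soft}(b), this extends to all bounded Borel sets. Hence
\begin{equation}\label{int}
\Psi_k(h)=\int\psi_k(h(z))\,dz\quad\mbox{for simple $h$ with bounded support.}
\end{equation}
For such $h$ a change of variables gives
\begin{equation}\label{scale}
\Psi_k(h_a)=a^k\Psi_k(a^{-k}h).
\end{equation}
Monotone approximation and Lemma \ref{soft}(b) extend (\ref{scale}) to all the functions $h$ under consideration.

{\sc Step 2: identification of $\psi_m$.} Fix $m\ge1$ and the probability density $f={\bf1}_{[0,1]^m}/\phi_m\in\cF$. Put
\[
\chi(\tau):=e^\tau\Phi(e^{-\tau}f),\qquad\tau\in\R.
\]
For any $k>m$ we may apply Step 1 to $h=f\phi_k$. By (\ref{scale}),
\[
\Psi_k(h_a)=\chi(k\log a)+\frac12\int|z|^2h(z)\,dz.
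\]
So by (\ref{conc}), $\chi(\tau)$ is a concave function of $e^{2\tau/k}$. Explicitly, for $\tau_0<\tau<\tau_1$,
\[
\chi(\tau)\ge(1-\omega_k)\chi(\tau_0)+\omega_k\chi(\tau_1),\qquad\omega_k=\frac{e^{2\tau/k}-e^{2\tau_0/k}}{e^{2\tau_1/k}-e^{2\tau_0/k}}.
\]
The function $\chi$ does not depend on $k$. Since $H$ is infinite-dimensional, we may let $k\to\infty$, and we find that $\chi$ is concave. By Lemma \ref{soft}(a), $\chi(\tau)-\tau$ is bounded on $\R$. A bounded concave function on $\R$ is constant. Thus $\Phi(tf)=t\Phi(f)-t\log t$, that is,
\[
\psi_m(t)=t\psi_m(1)-t\log t.
\]

{\sc Step 3: general densities.} Let $f=h/\phi_m$, with $h$ simple and of bounded support. Since $\log f=\log h+\frac12|z|^2+\frac m2\log2\pi$, Step 2 and (\ref{int}) give
\[
\Phi(f)=c_m\int f\,d\mu-\int f\log f\,d\mu,\qquad c_m=\psi_m(1)+\frac m2\log2\pi.
\]
By monotone approximation this holds for all $f\in\cF$ which depend only on $z_1,\dots,z_m$. Taking $f=1$ shows that $c_m=\Phi(1)$.

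For arbitrary $f\in\cF_A$, the conditional expectations $f_m=\E_\mu(f\mid z_1,\dots,z_m)$ belong to $\cF_A$ by Jensen's inequality. They converge to $f$ almost everywhere and in $L^1(\mu)$, and the functions $f_m\log f_m$ are uniformly integrable. Lemma \ref{soft}(b) now yields (\ref{goal}). \qed

\noindent{\bf Proof of Theorem \ref{main}.} Let $f$ be the density of $X$. Put $c_\theta=\Phi_\theta(1)-1$ and
\[
\Gamma_\theta(s):=\inf_{|\alpha|\le sM}\int\Xi_\alpha f\,d\mu.
\]
By Proposition \ref{pen}, for each $t>0$,
\begin{equation}\label{tf}
\Phi_\theta(tf)=t(c_\theta-\cH)+t-t\log t+o(1).
\end{equation}
We claim that
\begin{equation}\label{gamma}
\Gamma_\theta(s)=c_\theta-\cH-\log s+o(1).
\end{equation}
The lower bound follows from $s\Gamma_\theta(s)+s\ge\Phi_\theta(sf)$. For the upper bound fix $t<s$. Take codebooks $\alpha$ which attain $\Phi_\theta(tf)$ up to $o(1)$, and let $I=\int\Xi_\alpha f\,d\mu$. They are competitors for $\Phi_\theta(t'f)$, so for every $t'>0$,
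\[
(t'-t)(I-c_\theta+\cH)\ge(t'-t'\log t')-(t-t\log t)+o(1).
\]
Letting $t'$ approach $t$ from both sides gives $I=c_\theta-\cH-\log t+o(1)$. Then (\ref{tf}) gives $|\alpha|/M\to t$. These codebooks are thus eventually admissible for $\Gamma_\theta(s)$, and $t\uparrow s$ proves (\ref{gamma}).

By (\ref{link}) and (\ref{gamma}),
\begin{equation}\label{full}
e_{[sM]}(X)^2=D(\theta)+2\theta\Big(c_\theta+\frac12\Delta(\theta)-\cH-\log s+o(1)\Big).
\end{equation}
Take $\theta=\theta_n$ and subtract the same formula for $G$ with $s=1$. This proves (a).

For (b), let $n=N_G(\eps)$, so that $n\to\infty$ and $e_n(G)\le\eps<e_{n-1}(G)$. Applying (a) to $G$ with $s<1$ close to $1$ shows that $\eps^2=e_n(G)^2+o(\theta_n)$. By (a) for $X$, we eventually have $e_{[sn]}(X)<\eps$ if $\log s>\Delta/2-\cH$, and $e_{[sn]}(X)>\eps$ if $\log s<\Delta/2-\cH$. This is (b).

For (c), use (\ref{lb}) and (\ref{ub}) with $f=1$, $p=2$ and $\kappa=3/4$. They bound $|c_\theta|$, for small $\theta$, by an absolute constant $C_0$. Now apply (\ref{full}) to $G$ with $\log s=\pm(C_0+1)$. \qed

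\section{Voronoi cells}

The proof of Theorem \ref{cells} compares two estimates of the cost of deleting codewords. By Proposition \ref{pen}, deleting a small fraction of the points of a good codebook raises $\E\,\Xi$ by at least about $1/n$ per point. The next lemma shows that the cost per point is, on average, at most about the probability of its cell.

For a codebook $\gamma$, $a\in\gamma$ and $t\in\R$, set
\[
C_a^t:=\{x:T_a(x)\le T_y(x)+t\mbox{ for all }y\in\gamma\setminus\{a\}\}.
\]
Thus $C_a^0$ is the closed Voronoi cell of $a$. Since $\mu$ vanishes on hyperplanes, these cells overlap only in null sets.

\begin{Lem}\label{gap}
Assume (\ref{A}). Fix $s>0$ and $s'\ge1$, and let $\gamma=\gamma(\theta)$ satisfy $\gamma\supset\beta_s$ and $|\gamma|\le s'M$. Then, for every $t>0$,
\[
\sum_{a\in\gamma}\big(\P_X(C_a^{-t})-e^{-t}\,\P_X(C_a^0)\big)^+\to0\quad\mbox{as }\theta\to0.
\]
\end{Lem}

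\pf Write $\Xi=\Xi_\gamma$, let $\pi$ be the nearest neighbour projection onto $\gamma$, and put $m_a(t)=\mu(C_a^t)$. The functions $T_a-T_y$ are affine, so $\{(x,t):x\in C_a^t\}$ is a convex set defined by finitely many linear inequalities. Marginals of log-concave functions are log-concave (see \cite{P}). Hence each $m_a$ is log-concave. We shall show that most $m_a$ grow at a rate close to $1$ or more on some interval $[0,L']$.

{\sc Step 1.} For $k\ge4$ let $w(x)=\theta^{-1/2}(x_j-\pi(x)_j)_{j\le k}\in\R^k$. We claim that, for every $\eps>0$,
\begin{equation}\label{shell}
\lim_{k\to\infty}\limsup_{\theta\to0}\mu(|w|^2>(1+\eps)k)=0.
\end{equation}
Put $\eta=k^{-1/2}$ and let $\Lambda$ multiply the first $k$ coordinates by $(1-\eta)^{1/2}$. Mark with a tilde the quantities attached to the Gaussian vector $\Lambda G$. For small $\theta$ we have $\tilde q(\Lambda x)=q(x)$, and therefore
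\[
\tilde\Xi_{\Lambda\gamma}(\Lambda x)\le\Xi(x)-\frac\eta2|w(x)|^2.
\]
Also $\tilde M\sim(1-\eta)^{k/2}M$ as $\theta\to0$. Apply Proposition \ref{lower} to $\Lambda G$, with $2s'(1-\eta)^{-k/2}$ in place of $s$, and use $-\log(1-\eta)\le\eta+\eta^2$. For any $\tau\ge0$ we obtain, outside a set of measure $Ce^{-2\tau/3}$,
\[
|w|^2\le k+k^{1/2}\big(1+2(\Xi+\tau+\log2s')\big).
\]
Since $\Xi$ is tight under $\mu$ by (\ref{ui}), this proves (\ref{shell}).

{\sc Step 2.} Fix $0<\eps<1/4$. Let $g\sim N(0,I_k)$ be independent of $G$. For $L>0$ put
\[
G'=G+(2L\theta/k)^{1/2}\sum_{j\le k}g_ju_j,\qquad w=w(G),\qquad w'=w+(2L/k)^{1/2}g,
\]
and
\begin{equation}\label{Y}
Y:=\frac{|w'|^2-|w|^2}2=(2L/k)^{1/2}\,w\cdot g+\frac{L|g|^2}k=(2L/k)^{1/2}\,w'\cdot g-\frac{L|g|^2}k.
\end{equation}
For $K>0$ let $\cG$ be the event on which
\[
|\Xi(G)|\le K,\qquad|\Xi(G')|\le K,\qquad|q(G')-q(G)|\le1,
\]
\[
|Y-L|\le\eps L,\qquad|g|^2\ge(1-\eps)k,\qquad|w'|^2\le(1+\eps)k.
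\]
We choose first $K$, then $L\ge(2K+2)/\eps$, then $k$, each large enough that $\P(\cG)\ge1-\eps$ for all small $\theta$. This is possible for the following reasons. For fixed $L$ and $k$, as $\theta\to0$, the law of $G'$ tends to $\mu$ in total variation and $q(G')-q(G)\to0$ in probability. Given $G$, the variable $(2L/k)^{1/2}w\cdot g$ is centered normal with variance $2L|w|^2/k$, which is controlled by (\ref{shell}). Finally, $|g|^2/k\to1$ in probability and $|w'|^2=|w|^2+2Y$.

Put $L'=(1+2\eps)L$. On $\cG\cap\{\pi(G)=a\}$,
\[
T_a(G')-\Xi(G')=\Xi(G)+Y-(q(G')-q(G))-\Xi(G')\le L',
\]
so that $G'\in C_a^{L'}$. On the same event $w'=\theta^{-1/2}(G'_j-a_j)_{j\le k}$, and (\ref{Y}) gives
\[
(2L/k)^{1/2}\,w'\cdot g\ge2(1-\eps)L.
\]
For $\theta<\lambda_k$, the law of $(G',g)$ has density $e^{q(G')-q(G)}$ with respect to $\mu\otimes N(0,I_k)$, where $G$ is regarded as a function of $(G',g)$. On $\cG$ this density is at most $e$. Integrating first over $g$ and using the Gaussian tail bound, we get
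\begin{equation}\label{grow}
\P(\cG,\ \pi(G)=a)\le e\,m_a(L')\exp\Big(-\frac{(1-\eps)^2}{1+\eps}L\Big)\le e^{1-(1-3\eps)L}\,m_a(L').
\end{equation}

Call $a$ good if $\P(\cG,\pi(G)=a)\ge m_a(0)/2$. The cells of the other points have total $\mu$-measure at most $2\eps$. For good $a$, (\ref{grow}) and $\eps L\ge2$ give $m_a(L')\ge e^{(1-4\eps)L}m_a(0)$. By log-concavity,
\[
m_a(-t)\le m_a(0)\exp\Big(-\frac{1-4\eps}{1+2\eps}\,t\Big).
\]
Since $\eps$ is arbitrary, the lemma holds for $X=G$.

{\sc Step 3.} Let $h\ge0$ be a bounded Lipschitz function on $H$ with $\|f-h\|_{L^1(\mu)}\le\eps$. The sum in the lemma is at most
\[
\sup h\,\sum_{a\in\gamma}\big(m_a(-t)-e^{-t}m_a(0)\big)^++2\int|f-h\circ\pi|\,d\mu.
\]
By Step 2 and (\ref{small}), its upper limit is at most $2\eps$. Such an $h$ exists for every $\eps>0$. \qed

\noindent{\bf Proof of Theorem \ref{cells}.} Take $\theta=\theta_n$, so that $M=n$, and write $\alpha=\alpha_n$ and $P=\P_X$. By the hypothesis, (\ref{link}), (\ref{tf}) and (\ref{gamma}),
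\begin{equation}\label{opt}
\int\Xi_\alpha\,dP+1=\Phi_\theta(f)+o(1).
\end{equation}
Let $\alpha'=\{a\in\alpha:P(C_a(\alpha))<1/n\}$ and let $E'$ be the union of the cells of these points. The first sum in the theorem equals $2(|\alpha'|/n-P(E'))$.

Fix $0<\delta<1$ and put $\beta=\beta_{\delta^2}$ and $\gamma=\alpha\cup\beta$. Delete each point of $\alpha'\setminus\beta$ from $\gamma$, independently with probability $\delta$. The remaining codebook $\gamma^*$ contains $\beta$, and
\[
\E|\gamma^*|/n\le1+2\delta^2-\delta|\alpha'|/n.
\]
Let $E$ be the union of the $\gamma$-cells $C_a^0$, $a\in\alpha'\setminus\beta$. Up to a null set, $E\subset E'$. Let $U(x)$ be the difference between the two smallest of the numbers $T_a(x)$, $a\in\gamma$. The two points nearest to $x$ are both deleted with probability at most $\delta^2$. Hence, for almost every $x$,
\[
\E\,\Xi_{\gamma^*}(x)\le\Xi_\gamma(x)+\delta\,U(x){\bf1}_E(x)+\delta^2\big(\Xi_\beta(x)-\Xi_\gamma(x)\big).
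\]
By (\ref{lb}) and (\ref{ub}), $\int(\Xi_\beta-\Xi_\gamma)\,dP\le C_f+2\log(1/\delta)$ for large $n$, with $C_f$ independent of $\delta$. Moreover,
\[
\int_EU\,dP=\int_0^\infty\sum_{a\in\alpha'\setminus\beta}P(C_a^{-t})\,dt\le P(E)+o(1).
\]
This follows from Lemma \ref{gap} and dominated convergence. Indeed $U\le\Xi_\beta-\Xi_\gamma$ on $E$, so by (\ref{ui}) the integrand is at most $\min(1,C_{f,\delta}\,t^{-r})$.

Every realization of $\gamma^*$ is a competitor for $\Phi_\theta(f)$. Take expectations, and use $\Xi_\gamma\le\Xi_\alpha$ and (\ref{opt}). The result is
\[
\delta\big(|\alpha'|/n-P(E')\big)\le\delta^2\big(C_f+2+2\log(1/\delta)\big)+o(1).
\]
Divide by $\delta$, let $n\to\infty$ and then $\delta\to0$. This proves the first assertion.

For the second, put $\bar q=\int q\,d\mu=D/(2\theta)$, which tends to $\infty$. By (\ref{bern}) and (\ref{young}), $\int|q-\bar q|\,dP=O(\bar q^{1/2})$. By (\ref{lb}) and (\ref{opt}), $\int|\Xi_\alpha|\,dP=O(1)$. Hence
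\[
\frac{d(X,\alpha)^2}D=\frac{q(X)+\Xi_\alpha(X)}{\bar q}\to1\quad\mbox{in }L^1(\P).
\]
Since $\theta=o(D)$, this also gives $e_n(X)^2\sim D$. The second assertion now follows from the first.

Finally, for a bounded Lipschitz function $h$ on $H$,
\[
\Big|\frac1n\sum_{a\in\alpha}h(a)-\E h(X)\Big|\le\sup|h|\sum_{a\in\alpha}\Big|P(C_a(\alpha))-\frac1n\Big|+{\rm Lip}(h)\,\E\,d(X,\alpha),
\]
and the right-hand side tends to $0$. \qed

Theorem \ref{cells} allows $o(n)$ exceptional cells and says nothing about their size. Theorem \ref{main} does not cover laws that are singular with respect to every Gaussian measure. In particular, we leave open the behaviour of $N_X(\eps)$, up to a factor $1+o(1)$, for diffusions whose diffusion coefficient depends on the state.

\end{document}
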